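# Online Prediction on Reweighted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimising the Laplacian semi-norm is a standard way to predict the labelling of a graph, yet online it may make $\Omega(\sqrt n)$ mistakes on an $n$-vertex graph with one cut edge. We ask whether the method can be repaired without adding or removing any edge. Transforming the spectrum fails: one labelled tree forces $\Omega(\sqrt n)$ mistakes for every semi-norm given by an increasing function of the Laplacian that vanishes at zero. Changing the weights succeeds: every connected graph has positive edge weights under which the unmodified method makes $O(\Phi\log(2+n/\Phi))$ mistakes on every labelling with $\Phi$ cut edges. We then determine how uneven the weights must be. If their ratios are limited to $W$, the best possible guarantee has order $\Phi\log(2+n/\Phi)+\sqrt{\Phi n/W}$. This is exact for trees, and holds within a factor $O(W^\varepsilon)$ for all graphs.

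## 1 Introduction

This paper concerns the online prediction of a graph labelling. The learner is shown a connected graph on $n$ vertices, each carrying a hidden label in $\{-1,1\}$. An adversary names vertices one at a time, and the learner must guess each label before it is disclosed. The aim is to bound the number $M$ of wrong guesses in terms of the *cut size* $\Phi$, the number of edges whose ends disagree.

A standard learner predicts with the sign of the interpolant of least Laplacian semi-norm [18]. Herbster, Lever and Pontil [8] showed that it makes $\Omega(\sqrt n)$ mistakes on an *octopus* graph with $\Phi=1$. Their remedies alter the graph: they replace it by a path, the spine, or attach a support tree to it. A smaller intervention does not seem to have been examined. Keep the vertices, the edges and the prediction rule, and choose only the edge weights, once, before the first trial. *Is that enough, and how uneven must the weights be?*

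We show that it is enough. When the largest weight is at most $W$ times the smallest, the worst-case number of mistakes is governed by
$$\Phi\log(2+n/\Phi)+\sqrt{\Phi n/W}.\tag{1}$$
At $W=1$ this is the order of the octopus lower bound in [8], and at $W=n/\Phi$ it is the order of the spine bound. No choice of weights can guarantee a smaller order (Theorem 6). On trees, explicit weights attain (1) (Theorem 14), and these give the optimal logarithmic bound on every graph with $W$ polynomial in $n$ (Corollary 15). On an arbitrary graph, weights obtained from a fixed point attain (1) within a factor $O(W^\varepsilon)$ (Theorem 19). The range needed for logarithmic bounds is therefore $n^{1\pm o(1)}$. By contrast, the usual way of tuning a Laplacian, which is to transform its eigenvalues monotonically, cannot improve on $\sqrt n$ (Theorem 4).

**Previous work.** The octopus comes from [10]. The existing upper bounds for Laplacian methods are essentially a covering number plus the product of a weighted cut and a resistance radius [6, 7, 10]. On a path, under any weighting, such a bound is $\Omega(\sqrt n)$ when the heaviest edge is cut, so our results need a different analysis. With a support tree, [8] obtains $O(\Phi\log^2n\,(\log\log n)^2)$. Logarithmic bounds are known for the spine [8] and for other predictors [3, 4, 9]. For $p$-semi-norms, [7] obtains one with the cut squared. What is new here is that the original method attains the optimal order on the original edges, together with the trade-off (1).

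Monotone spectral transformations are studied in [16], and powers of the Laplacian were proposed in [17] to cure the related degeneracy found in [13]. The reweightings of [2, 14] address that degeneracy too, but depend on which vertices have been labelled. Our proofs borrow the duality of vibrating strings [11], heavy paths weighted by their light subtrees [15], and the resistance from a point to the outside of a resistance ball, a quantity familiar from heat kernel estimates [1].

## 2 Preliminaries

Let $\mathcal G=(V,E)$ be a connected unweighted graph with $n$ vertices and Laplacian $G$. Trial sequences are consistent with a labelling $\boldsymbol u\in\{-1,1\}^n$ having $\Phi\ge1$ cut edges. The cut size always counts edges, whatever weights the learner uses.

**Definition 1.** *A weighting of $\mathcal G$ gives each edge $e$ a resistance $r_e\in(0,\infty)$, that is, the weight $1/r_e$. Its range is $\max_e r_e/\min_e r_e$. The energy of a function $f$ is $\mathcal E(f)=\sum_{e=(i,j)}(f(i)-f(j))^2/r_e$.*

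*Interpolation* predicts with the sign of the function of least energy that agrees with the labels seen so far. In upper bounds we count ties and the first trial as mistakes. The value of the interpolant at $x$ is the expected label of the first labelled vertex met by the weighted random walk from $x$ [5].

For the analysis we subdivide each edge by a new node, its *gate*, which splits the resistance equally unless we say otherwise. This does not affect predictions. A *node* is a vertex or a gate.

For disjoint sets of nodes $Z\neq\emptyset$ and $X$, the *potential* of $(Z,X)$ is the function of least energy equal to 1 on $Z$ and 0 on $X$. It gives the probability that the walk meets $Z$ before $X$. Its energy $C(Z,X)$ is the effective conductance, which is monotone and subadditive in each argument. The effective resistance $r(x,y)=1/C(x,y)$ is a metric. It is at most the resistance of any path from $x$ to $y$, with equality in a tree. We write $\mathcal N(\rho)$ for the least number of sets of $r$-diameter at most $\rho$ that cover $V$.

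We collect some standard facts about networks [5, 12].

**Lemma 2.**

*(i) If $h$ is the potential of $(Z,X)$ and $x\notin Z\cup X$, then $C(Z,X\cup\{x\})=C(Z,X)+h(x)^2\,C(x,Z\cup X)$.*

*(ii) The potential $h$ of $(x,X)$ satisfies $|h(y)-h(y')|\le C(x,X)\,r(y,y')$. For $y\notin X\cup\{x\}$ it satisfies $h(y)\le C(y,x)/C(y,X\cup\{x\})$.*

*(iii) For $N\subseteq V$ with $|N|\ge2$ there are numbers $c_{xy}\ge0$, indexed by pairs in $N$, such that $\sum_yc_{xy}=C(x,N\setminus\{x\})$ and, for all functions $f$ and all $U\subseteq N$,*
$$\sum_{\{x,y\}\subseteq N}c_{xy}(f(x)-f(y))^2\le\mathcal E(f),\qquad \sum_{\{x,y\}\subseteq U}c_{xy}\,r(x,y)\le|U|.$$

*(iv) Let $z$ be the midpoint of an edge $e$ with an end $v$, and let $X\subseteq V$. Then $C(z,X)\le4/r_e$, and $C(z,X)\le3C(v,X)$ if $v\notin X$.*

*Proof.* (i) The new potential is $h-h(x)h'$, where $h'$ is the potential of $(x,Z\cup X)$. The functions $h$ and $h'$ are orthogonal in energy.

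(ii) Short $X$ to one node. By reciprocity, $(h(y)-h(y'))/C(x,X)$ is the voltage between $x$ and $X$ when a unit current passes from $y$ to $y'$. No voltage then exceeds $r(y,y')$. For the second claim, split the walk into excursions from $y$. The probabilities that an excursion meets $x$, and that it meets $X\cup\{x\}$, are in the ratio of the two conductances.

(iii) Take the conductances of the Schur complement onto $N$. Then $c_{xy}r(x,y)$ is the probability that $\{x,y\}$ lies in its weighted random spanning tree, which has at most $|U|$ edges inside $U$.

(iv) The two half-edges at $z$ have total conductance $4/r_e$. With $X$ shorted, the triangle inequality gives $1/C(v,X)\le r_e/2+1/C(z,X)\le3/C(z,X)$. $\square$

## 3 Limitations of spectral transformations and of small ranges

Following [16], consider the semi-norm given by $f^Tg(G)f$, where $g$ is nondecreasing, $g(0)=0$, and $g(\lambda)>0$ for $\lambda>0$. Examples are $\lambda^s$ and $e^{t\lambda}-1$. We call the corresponding predictor *$g$-interpolation*. A steep $g$ might single out the low eigenvalue that belongs to a small cut. We prevent this by making that eigenvalue coincide exactly with one that carries no information.

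**Definition 3.** *An octopus of size $d$ has a body vertex joined to a head $o$ and to one end of each of $d$ tentacles, which are paths of $d$ vertices. A broom is a path of $d$ vertices with $d$ leaves attached to its last vertex. The tree $\mathcal B_d$ is formed by joining $o$ to the first vertex of each of $d$ brooms. It has $n=3d^2+2$ vertices.*

**Theorem 4.** *Let $d\ge15$. Label the body and tentacles of $\mathcal B_d$ by $1$ and all other vertices by $-1$, so that $\Phi=1$. For every $g$ as above, there is a trial sequence on which $g$-interpolation makes at least $\lfloor d/15\rfloor$ mistakes.*

*Proof.* Let $Y$ be the set of tentacle tips, and let $X$ contain one leaf of each broom. Write $\mu_S$ for the uniform probability vector on $S$, and put $\|w\|_g^2=w^Tg(G)^+w$ and $v=\mu_Y-\mu_X$.

Automorphisms permute $X$ arbitrarily while fixing $Y$. Hence, on zero-sum vectors supported on $X$, the form $\|\cdot\|_g^2$ is a constant $s_X>0$ times the squared Euclidean norm, and these vectors are orthogonal to $v$ in this form. The same holds for $Y$, with a constant $s_Y$.

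**Lemma 5.** $\|v\|_g^2\le15\max(s_X,s_Y)/d$.

*Proof.* Let $G_O$, $G_B$ and $G_P$ be the principal submatrices of $G$ on the octopus without its head, on one broom, and on one tentacle. For real $\lambda$ define $p_{-1}=p_0=1$ and $p_{k+1}=(2-\lambda)p_k-p_{k-1}$.

Solve $G\phi=\lambda\phi$ towards $o$, starting from the value 1 at the leaves. On the octopus, the value after $k\le d$ steps is $p_k$, and the value at $o$ is
$$q(\lambda)=p_{d+1}+(d-1)(p_d-p_{d-1}).$$
On a broom, the value after $k\ge1$ steps is $p_k+(d-1)(p_{k-1}-p_{k-2})$. This is checked directly for $k=1,2$, and then follows from the recurrence. At $o$, where $k=d+1$, it is again $q(\lambda)$.

This has two consequences. First, the lowest eigenvectors of $G_O$ and $G_B$ are positive and unique up to scale, so they depend only on the distance from $o$. Both matrices therefore have the same lowest eigenvalue $\lambda_1$, the least root of $q$.

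Second, let $L$ be the set of all broom leaves. Averaging an eigenvector $\phi$ of $G$ over permutations of the tentacles, brooms and sibling leaves shows that
$$\phi(o)=q(\lambda)\,\mu_Y^T\phi=q(\lambda)\,\mu_L^T\phi.$$
So each eigenspace either vanishes at $o$ or is orthogonal to $\mu_Y-\mu_L$. Also, $\mu_L-\mu_X$ is an eigenvector that vanishes at $o$. Thus every eigencomponent of $v$ vanishes at $o$, and these are also the eigencomponents of $v$ when the row and column of $o$ are deleted. With $f=1/g$, $x\in X$ and $y\in Y$, we obtain
$$\|v\|_g^2=\mu_Y^Tf(G_O)\mu_Y+\tfrac1d\,e_x^Tf(G_B)e_x,\qquad s_X=e_x^Tf(G_B)e_x,\qquad s_Y=e_y^Tf(G_P)e_y.\tag{2}$$
The last two identities hold because a vector that changes sign when two branches are exchanged vanishes outside them, as do its eigencomponents.

Let $F_O(t)$, $F_B(t)$ and $F_P(t)$ be the squared lengths of the projections of $\mu_Y$, $e_x$ and $e_y$ onto the eigenvectors of $G_O$, $G_B$ and $G_P$, respectively, with eigenvalue at most $t$. On a finite set, $f$ is a nonnegative combination of indicators of intervals $(0,t]$. By (2) it therefore suffices to prove
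$$dF_O(t)\le9F_B(t)+5F_P(t).\tag{3}$$
For $t<\lambda_1$ the left side is zero. Let $t\ge\lambda_1$ and $\tau=\min(1,\sqrt t)$. We estimate the three terms.

- Summing the eigenvalue equation over a subtree shows that the lowest eigenvector of $G_B$ increases away from $o$. A broom has $2d$ vertices, so $F_B(t)\ge1/(2d)$.

- Let $\phi$ be a unit vector with $\phi^TG_O\phi\le t$. The value of $\phi^2$ at a tip is at most its mean on the tentacle plus its total variation there. Summing over tentacles and applying Cauchy–Schwarz gives $d(\mu_Y^T\phi)^2\le\sum_{y\in Y}\phi(y)^2\le1/d+2\sqrt t$. Since also $dF_O(t)\le1$, we have $dF_O(t)\le1/d+2\tau$.

- The eigenvalues of $G_P$ are $2-2\cos\theta_j\le\theta_j^2$, where $\theta_j=(2j-1)\pi/(2d+1)$. The corresponding unit eigenvectors have squared value $4\cos^2(\theta_j/2)/(2d+1)$ at the tip. At least $\tau(2d+1)/(2\pi)-\frac12$ indices have $\theta_j\le\tau$, and each contributes at least $3/(2d+1)$. So $F_P(t)\ge3\tau/(2\pi)-3/(4d)$.

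Together these give $dF_O(t)\le(1+\pi)/d+\frac{4\pi}3F_P(t)\le9F_B(t)+5F_P(t)$, which is (3). $\square$

Suppose that $s_X\ge s_Y$. The other case is the same with $X$ and $Y$, and the two signs, exchanged. Present all of $Y$, and then the vertices $x_1,x_2,\dots$ of $X$. After $k\ge1$ of the latter, put $v_k=\mu_Y-\mu_{\{x_1,\dots,x_k\}}$.

The vectors of least semi-norm subject to $v_k^Tw=2$ are $w=2g(G)^+v_k/\|v_k\|_g^2+\text{const}$. By symmetry they are constant on $Y$ and on $\{x_1,\dots,x_k\}$, so one of them is the interpolant. Consequently
$$w(x_{k+1})=-1+\frac{2s_X/k}{\|v\|_g^2+s_X(1/k-1/d)}.$$
By Lemma 5 this is positive, and so a mistake, whenever $k\le d/15$. $\square$

We return to the ordinary Laplacian. The octopus argument of [8] extends to weights of limited range.

**Theorem 6.** *For all $1\le\Phi\le n$ and $W\ge1$ there is a tree with at most $4n$ vertices such that, under every weighting of range at most $W$, interpolation can be forced to make $\Omega\big(\Phi\log(2+n/\Phi)+\sqrt{\Phi n/W}\big)$ mistakes on a labelling of cut size $\Phi$.*

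*Proof.* It suffices to force each term separately. For the first, take a path made of $\Phi$ stretches of $2^k$ edges, where $k=\lfloor\log_2(2n/\Phi)\rfloor$. Hiding one cut in each stretch and answering a binary search adversarially forces $k\Phi$ mistakes.

The second term matters only if $W\le n/\Phi$. Join a body vertex to $\Phi$ heads and to $d=\lfloor\sqrt{\Phi n/W}\rfloor$ tentacles of length $\ell=\lceil\sqrt{nW/\Phi}\rceil$. Scale the weights into $[1,W]$ and label only the heads by 1. Present the heads and then the tips. Each new tip receives the value of the body. The conductance from the body to the heads is at least $\Phi$, while that to the labelled tips is less than $dW/\ell\le\Phi$. So all $d$ tips are mispredicted. $\square$

## 4 The octopus number

In an octopus, the tips are individually far from the body but collectively close to it. We now measure this effect in any network and show that it controls the mistakes.

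**Definition 7.** *For $1\le W\le\infty$, the octopus number of a node $z$ up to scale $W$ is*
$$\kappa_W(z)=\max_{\emptyset\ne X\subseteq V\setminus\{z\}}C(z,X)\cdot\min\Big\{W,\ \min_{x\in X}r(z,x)\Big\}.$$

**Lemma 8.** *Let $X=\{x_1,\dots,x_k\}$ be any set of mispredicted vertices, in order of presentation. Let $Z$ be a set of gates that separates each $x_j$ from all vertices with the opposite label. Then*
$$\sum_{j=1}^kC\big(x_j,Z\cup\{x_1,\dots,x_{j-1}\}\big)\le4C(Z,X).\tag{4}$$
*In particular, suppose that $\kappa_W\le K$ on $Z$, that $\sigma\le W$, and that $\sigma\le\min_{z\in Z}r(x,z)\le b\sigma$ for all $x\in X$. Then $|X|\le4bK|Z|$.*

*Proof.* With probability at least $\frac12$, the walk from $x_j$ meets $Z$ before any labelled vertex, and hence before $\{x_1,\dots,x_{j-1}\}$. Summing Lemma 2(i) over $j$ gives (4). Under the further assumptions each term on the left is at least $1/(b\sigma)$, and subadditivity gives $C(Z,X)\le K|Z|/\sigma$. $\square$

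Since (4) holds for every subset of the mistakes, each distance from the cut can be treated separately.

**Theorem 9.** *Let $1\le W<\infty$. Suppose that every gate is at resistance distance at least $\frac14$ from every vertex, and that $\kappa_W\le K$ at the gates of the cut edges. Then, for every $\rho>0$, the mistakes of interpolation satisfy*
$$M\le8K\Phi(\log_2W+3)+\mathcal N(\rho)+4K\Phi\rho/W.\tag{5}$$

*Proof.* Let $Z$ consist of the gates of the cut edges, and classify mispredicted vertices $x$ by $\min_{z\in Z}r(x,z)$. The values below $W$ lie in at most $\log_2W+3$ intervals $[\sigma,2\sigma]$ with $\sigma\le W$. By Lemma 8, each interval accounts for at most $8K\Phi$ mistakes.

The remaining mistakes form a set $X$ with $C(Z,X)\le K\Phi/W$. All but at most $\mathcal N(\rho)$ members of $X$ are within distance $\rho$ of an earlier member, and so contribute at least $1/\rho$ to (4). $\square$

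By Lemma 2(iv), the first hypothesis holds when gates are midpoints and every $r_e\ge1$. The next result shows that, on graphs of bounded degree, octopi are the only obstruction up to a logarithmic factor.

**Theorem 10.** *Let $\mathcal G$ have unit weights and maximum degree $\Delta$, and let $\kappa=\max_{v\in V}\kappa_\infty(v)$. The largest value of $M/\Phi$, over all labellings and trial sequences, is at least $\kappa/(4\Delta)$ and at most $O(\kappa\log n)$.*

*Proof.* Let $v$ and $X$ attain $\kappa$, and put $\sigma=\min_{x\in X}r(v,x)$. Label only $v$ by 1 and present it. Then present vertices of $X$ with a positive prediction until none remains, and let $S$ be the set of these mistakes. The potential $h$ of $(v,S)$ is now at most $\frac12$ on $X$. Testing with $(2h-1)_+$ gives $C(v,X)\le4C(v,S)\le4|S|/\sigma$. So $|S|\ge\kappa/4$.

For the upper bound, let $z$ be a gate next to a vertex $v$, let $X$ be arbitrary, and put $\sigma=\min_{x\in X}r(z,x)$. If $\sigma\le1$, then $\sigma C(z,X)\le4\le4\kappa$. Otherwise $r(v,x)\ge\sigma/2$ on $X$, and Lemma 2(iv) gives $\sigma C(z,X)\le6\kappa$. Now apply (5) with $W=\rho=n$. $\square$

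## 5 Predicting with heavy path weights

We now construct weights with bounded octopus number, beginning with a tree. Root the tree, and let $s(v)$ be the number of vertices in the subtree of $v$. At each internal vertex call one child of largest subtree *heavy*. The other children, with their edges and subtrees, are *light*.

**Definition 11.** *Given $W\ge1$, let $m(v)=\min\{W,\ 1+\sum_cs(c)\}$, the sum being over the light children $c$ of $v$. The heavy path weighting gives each edge $(v,v')$ the resistance $m(v)+m(v')$. Its gate is placed at distance $m(v)$ from $v$ and $m(v')$ from $v'$.*

The range is at most $W$. We use two properties.

**(a)** Every gate is at distance at least $m(v)\ge1$ from every vertex $v$.

**(b)** If $z$ is the gate just above $c$, every node below $z$ is within distance $4s(c)$ of $z$.

Property (a) is immediate. For (b), a vertex $v$ contributes at most $2m(v)$ to the length of a path. A descent along heavy edges from $c'$ therefore contributes at most $2s(c')$, and each light edge at least halves the subtree size.

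**Lemma 12.** *Under the heavy path weighting, every gate $z$ has $\kappa_W(z)\le12$.*

*Proof.* Let all vertices of $X$ be at distance at least $\sigma$ from $z$, where $\sigma\le W$. Call a vertex $v$ *near* if $r(z,v)<\sigma/6$. By (a), a near vertex has $m(v)<\sigma/6<W$, so its light subtrees have size less than $m(v)$. By (b) they lie within $5m(v)$ of $v$. They therefore contain no vertex of $X$.

Let $H$ be the union of the paths from $z$ to $X$. These paths never descend a light edge from a near vertex. So a path can turn downwards at a near vertex only if it arrived there by a light edge.

If some near ancestor is reached from $z$ by a light edge, let $v^*$ be the highest one. The subtree below that edge misses $X$, so no path starts its descent below $v^*$. If there is no such ancestor, no path turns at a near vertex, although one may descend from $z$ itself. In either case, up to distance $\sigma/6$ from $z$, the set $H$ is contained in two paths. One leads towards the root, and the other descends along heavy edges from $v^*$ or from $z$.

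Put $f=(1-6r(z,\cdot)/\sigma)_+$ on $H$, and extend $f$ as a constant along each branch leaving $H$. On each of the two paths, $f$ has slope at most $6/\sigma$ and total variation at most 1. Hence $C(z,X)\le\mathcal E(f)\le12/\sigma$. $\square$

**Lemma 13.** *For $1\le\sigma\le n$, the tree can be partitioned into at most $7n/\sigma$ connected pieces with the following property. Each piece has a centre $v$ such that its vertices, and the gates of all edges meeting it, are within $m(v)+8\sigma$ of $v$.*

*Proof.* Let $B$ be the tree formed by the vertices with $s(v)\ge\sigma$. The *bundle* of $v\in B$ consists of $v$ and the subtrees of its children outside $B$. The bundles partition $V$.

Call $v\in B$ *special* if it does not have exactly one child in $B$, or if its bundle has size at least $\sigma$. At most $n/\sigma$ vertices of $B$ have no child in $B$, so at most $3n/\sigma$ vertices are special. Make each special bundle a piece, centred at its special vertex. Property (b) gives the distance bound.

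The other vertices of $B$ form at most $3n/\sigma$ paths, each ending just above a special vertex. For these vertices, $m(v)$ is at most the size of the bundle. Divide each path into runs whose bundles have total size in $[\sigma,2\sigma)$, allowing a smaller last run. This gives at most $4n/\sigma$ further pieces. From any vertex of a run, travel along the run costs at most $4\sigma$, and descent into a bundle costs at most $4\sigma$ more. $\square$

**Theorem 14.** *Let an $n$-vertex tree carry the heavy path weighting with parameter $W$. For every labelling and every trial sequence, the mistakes of interpolation satisfy*
$$M=O\Big(\Phi\log(2+n/\Phi)+\sqrt{\Phi n/W}\Big).$$

*Proof.* If $W\le n/\Phi$, take $\sigma=\sqrt{nW/\Phi}\in[W,n]$. The pieces of Lemma 13 have diameter at most $18\sigma$. Theorem 9, with $K=12$ and $\rho=18\sigma$, gives the result.

If $W>n/\Phi$, take $\sigma=n/\Phi$. Remove the gates of the cut edges and of the edges between pieces, at most $8\Phi$ gates in all. Each remaining component $Q$ has a single label and lies in one piece, say with centre $v$. Let $\partial Q$ be the set of removed gates next to $Q$, so that $\sum_Q|\partial Q|\le16\Phi$.

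Consider the path from a vertex of $Q$ to its nearest gate in $\partial Q$. If it avoids $v$, both its ends are within $8\sigma$ of the same gate next to $v$, so its length is at most $16\sigma$. Otherwise its length is between $m(v)$ and $2m(v)+16\sigma$. All such lengths thus lie in
$$[1,32\sigma]\cup[m(v),4m(v)].$$
This set is covered by at most $\log_2\sigma+2$ intervals $[\sigma',64\sigma']$ with $\sigma'\le W$. Lemma 8, with $Z=\partial Q$, bounds the mistakes in $Q$ by $O(|\partial Q|\log(2\sigma))$. Summing over $Q$ completes the proof. $\square$

**Corollary 15.** *Every connected graph has a weighting of range at most $32n|E|$, computable in $O(|E|)$ time, under which interpolation makes $O(\Phi\log(2+n/\Phi))$ mistakes for every labelling and trial sequence.*

*Proof.* Give any spanning tree the heavy path weighting with $W=n$, and give all other edges resistance $64n|E|$. As in (b), the resistance diameter is at most $8n$.

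Before it meets the labelled set $S$, the walk from $x$ crosses an edge $e$ at most $2/(r_eC(x,S))\le16n/r_e$ times in expectation. So it uses an edge outside the tree with probability at most $\frac14$, and until then it can be coupled with the walk on the tree. At a mistake, the walk on the tree therefore ends at the opposite label with probability at least $\frac14$.

Hence Lemma 8 holds in the tree with 16 in place of 4, and the proof of Theorem 14 applies. The cut size in the tree is at most $\Phi$. $\square$

If the spanning tree is drawn uniformly at random, as in [3, 4], Jensen's inequality gives the same bound in expectation, for a fixed labelling, with $\Phi$ replaced by the sum of the effective resistances of the cut edges in the unweighted graph.

## 6 Prediction with equilibrium weights

Corollary 15 makes the edges outside a tree negligible, which costs a range of up to order $n^3$. Within a small range they cannot be neglected, and together they may create new octopi. We therefore let the weights be determined by a balance condition: an edge is given extra resistance only if its own octopus number has reached the permitted limit. Gates are again midpoints.

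**Definition 16.** *Resistances $r_e\in[1,W]$ form a $K$-equilibrium if the gate $z_e$ of every edge satisfies $\kappa_W(z_e)\le K$, with equality whenever $r_e>1$.*

**Lemma 17.** *Every connected graph has a $K$-equilibrium, for all $W\ge1$ and $K\ge4$.*

*Proof.* Each $\kappa_W(z_e)$ is a maximum of finitely many continuous functions of the resistances. Map $[1,W]^E$ to itself by replacing each $r_e$ with the point of $[1,W]$ nearest to $r_e+\kappa_W(z_e)-K$. By Brouwer's theorem this map has a fixed point. There, $r_e>1$ implies $\kappa_W(z_e)\ge K$, and $r_e<W$ implies $\kappa_W(z_e)\le K$. If $r_e=W$, then $\kappa_W(z_e)\le4$ by Lemma 2(iv). $\square$

It remains to show that an equilibrium does not stretch the graph much. The idea is that at each scale a typical point of a separated set is not the body of an octopus. Regions that are typical at all larger scales can contain only short edges, and so must contain many vertices.

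Fix $\varepsilon\in(0,1)$. Let $a$ be the least multiple of 200 with $a^\varepsilon\ge1600$, and put $K=5000a$. A *$\delta$-net* is a maximal subset of $V$ whose pairwise resistance distances are at least $\delta$. Every vertex is within $\delta$ of a point of such a net.

**Lemma 18.** *In a $K$-equilibrium, a $W$-net has at most $1+2an/W^{1-\varepsilon}$ points.*

*Proof.* Fix a net $N_i$ at each scale $\rho_i=W/a^i\ge1$. We may assume $|N_0|\ge2$.

*Cells.* Suppose $|N_i|\ge2$. For $x\in N_i$, let $h_x$ be the potential of $(x,N_i\setminus\{x\})$ and let $c_x$ be its energy. If $c_x\le8/\rho_i$, call $\{y\in V:h_x(y)>\frac12\}$ a *cell* of level $i$. The cells of one level are nonempty, and they are disjoint because $\sum_xh_x=1$. By Lemma 2(ii), the potential of a cell satisfies
$$|h_x(y)-h_x(y')|\le8r(y,y')/\rho_i,\qquad\text{and}\qquad r(x,y)\le2\rho_i\ \text{ for all }y\text{ in the cell}.\tag{6}$$
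The second inequality uses $C(y,N_i)\ge1/\rho_i$ for $y\notin N_i$.

Call every cell of level 0 *deep*. A cell of level $i+1$ is deep if it is a *child* of a deep cell of level $i$, meaning that the potential of the latter is at least $\frac23$ on it.

Now fix a deep cell of level $i$, with potential $h$, and suppose that $\delta=\rho_i/a\ge1$. We show that it has at least $a/1600$ children.

*Edges in a deep cell are short.* We claim that if $h(y)\ge\frac34$, then every edge $e$ at the vertex $y$ has $r_e\le\delta$. Otherwise $r_e>1$, so its gate $z$ has $\kappa_W(z)=K$. Choose $X$ with
$$\sigma C(z,X)=K,\qquad\text{where }\sigma=\min\Big\{W,\min_{x\in X}r(z,x)\Big\}.$$
Since $C(z,X)\le4/r_e$, we have $\sigma>5ar_e>5\rho_i$. As $\sigma\le\rho_0$, some $j\le i$ satisfies $5\rho_j<\sigma\le5a\rho_j$.

By deepness there is a cell of level $j$ whose potential $h'$ has $h'(y)\ge\frac23$. By (6), this cell lies within distance $4\rho_j+r_e/2<\sigma$ of $z$. It therefore misses $X$, so $h'\le\frac12$ on $X$. Hence $C(y,X)\le36\,\mathcal E(h')\le288/\rho_j$. Lemma 2(iv) now gives $\sigma C(z,X)\le4320a<K$, a contradiction.

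*The cell contains many points of the next net.* Follow a path of $\mathcal G$ from a vertex where $h=1$ to one where $h=0$. By the claim and (6), each step taken from a value of at least $\frac34$ changes $h$ by at most $8/a$. Moving from any vertex to a nearest point of $N_{i+1}$ also changes $h$ by at most $8/a$. So every closed subinterval of $[\frac34,1]$ of length $24/a$ contains a value of $h$ on $N_{i+1}$. In particular, at least $a/200$ points of $N_{i+1}$ have $h\ge\frac78$. With $\psi=(4h-3)_+\in[0,1]$, it follows that
$$\Psi:=\sum_{x\in N_{i+1}}\psi(x)^2\ge\frac a{800},\qquad\mathcal E(\psi)\le16\,\mathcal E(h)\le\frac{128}{a\delta}.$$

*Many of these points define children.* Apply Lemma 2(iii) to $N_{i+1}$. The numbers $c_{xy}$ inside any subset $U$ sum to at most $|U|/\delta$. Integrating this over the sets $U=\{\psi^2>t\}$ gives
$$\sum_{\{x,y\}}c_{xy}\min\{\psi(x),\psi(y)\}^2\le\Psi/\delta.$$
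Using $\alpha^2+\beta^2\le3\min\{\alpha,\beta\}^2+2(\alpha-\beta)^2$, we obtain
$$\sum_xc_x\psi(x)^2=\sum_{\{x,y\}}c_{xy}\big(\psi(x)^2+\psi(y)^2\big)\le\frac{3\Psi}\delta+\frac{256}{a\delta}\le\frac{4\Psi}\delta.$$
So the points with $c_x>8/\delta$ carry at most half of $\Psi$. At least $\Psi/2\ge a/1600$ points therefore have both $c_x\le8/\delta$ and $h(x)>\frac34$. By (6), $h\ge\frac34-16/a\ge\frac23$ on their cells, which are thus children.

*Counting.* Children are disjoint subsets of their parent. Each cell of level 0 therefore has at least
$$(a/1600)^{\lfloor\log_aW\rfloor}\ge W^{1-\varepsilon}/a$$
vertices. Finally, Lemma 2(iii) gives $\sum_{x\in N_0}c_x\le2|N_0|/W$, so at least half of the points of $N_0$ define cells. These cells are disjoint, and the lemma follows. $\square$

**Theorem 19.** *For every $\varepsilon\in(0,1)$ there is a constant $c_\varepsilon=2^{O(1/\varepsilon)}$ with the following property. For every $W\ge1$, every connected $n$-vertex graph has a weighting of range at most $W$ under which, for all labellings and trial sequences, the mistakes of interpolation satisfy*
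$$M\le c_\varepsilon\Big(\Phi\log(2W)+\sqrt{\Phi n/W^{1-\varepsilon}}\Big).\tag{7}$$
*In particular, range $n^{1/(1-\varepsilon)}$ suffices for $O(\Phi\log n)$ mistakes when $\varepsilon$ is fixed.*

*Proof.* Take a $K$-equilibrium and a $W$-net $N$. Assign each vertex to a point of $N$ within distance $W$. Adjacent vertices are assigned to points within $3W$ of each other, so $N$ is connected by steps of length at most $3W$.

As in the construction of a spine [8], a depth-first traversal lists $N$ in fewer than $2|N|$ entries, with consecutive entries within $3W$. Divide the list into runs of $k$ entries. The vertices assigned to one run form a set of diameter at most $3kW$, so $\mathcal N(3kW)\le1+2|N|/k$. Theorem 9 gives
$$M\le8K\Phi(\log_2W+3)+1+2|N|/k+12K\Phi k.$$
Take $k=\lceil\sqrt{|N|/\Phi}\,\rceil$ and apply Lemma 18. The resulting constant is $O(a^{3/2})=2^{O(1/\varepsilon)}$. $\square$

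## 7 Conclusion

The $\sqrt n$ barrier for minimum semi-norm interpolation survives every monotone transformation of the spectrum, but on every graph it is removed by a fixed choice of positive edge weights. Limiting the range of the weights to $W$ costs an additional $\sqrt{\Phi n/W}$ mistakes in the worst case. On trees this order is exact, and the weights are found in linear time. On general graphs our upper and lower bounds differ by a factor $O(W^\varepsilon)$, and Theorem 19 is an existence result. We do not know whether that factor can be removed, or whether equilibrium weights can be computed in polynomial time.
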